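# At Which Quantile Level Does a Covariate Become Irrelevant in a Varying Coefficient Model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In varying coefficient (VC) quantile regression, a covariate can be relevant at low quantile levels and irrelevant at higher ones. In this paper, we study the estimation of the level $\theta$ that separates the two situations. The coefficient functions have smoothness $r>1$, and the coefficient of interest leaves zero at least as fast as $(\theta-\tau)^\kappa$. We determine the minimax rate for $\theta$, up to logarithmic factors, for all $r>1$ and $\kappa\ge1$. It has four phases, with transitions at $\kappa=3/2$ and $\kappa=3/2\pm1/(2r)$. One estimator attains all four rates without knowledge of $\kappa$. In the first phase it is root-$n$ consistent and efficient, with the limit $N(0,\theta(1-\theta))$, although the coefficient functions can be estimated only at a nonparametric rate. The estimator uses the conditional mean of the covariate given the other regressors, which may be known or estimated.

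## 1 Introduction

Varying coefficient (VC) models allow the effect of a covariate to change with an index variable such as age. In their quantile regression version, studied by Honda [9] and Kim [11], the effect may also change with the quantile level. The set of relevant covariates can then differ from one level to another.

Noh, Chung and Van Keilegom [16] developed a group SCAD method that selects this set at a given level. In their analysis of forced expiratory volume (FEV) data, smoking status is selected at the level $0.2$ and discarded at the level $0.5$. This finding raises a question that selection at a fixed level does not answer. At which level does the covariate stop being relevant, and how accurately can that level be estimated? We call it the *vanishing level* and denote it by $\theta$.

Several authors have considered effects confined to part of the response distribution. Wang et al. [19] allowed the selected model to depend on the level, and Zheng et al. [20] selected covariates over a prescribed range of levels. He et al. [8] tested for treatment effects in one tail. Closest in purpose is the work of Goldman and Kaplan [7], who located the differences between two distributions by multiple testing. These works do not give an optimal rate or a limit law for the level at which an effect ends, and we know of no such result in VC models. In mean regression, the point at which a function leaves its baseline with a cusp of order $\kappa$ is estimable at the rate $n^{-1/(2\kappa+1)}$; see Raimondo [17] and Mallik et al. [15].

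The available approach to our problem is to estimate the coefficient at each level and threshold it. If the threshold is $\delta$ and the coefficient has size $(\theta-\tau)^\kappa$, this locates $\theta$ within $\delta^{1/\kappa}$. The estimation rate of [11, 16] thus gives $n^{-r/(\kappa(2r+1))}$, and even a threshold of order $n^{-1/2}$ would give only $n^{-1/(2\kappa)}$. We show that the minimax rate, up to logarithmic factors, is

$$
n^{-\beta}=\begin{cases}
n^{-1/2}, & 1\le\kappa\le \frac32-\frac1{2r},\\[2pt]
n^{-r/((2\kappa-1)r+1)}, & \frac32-\frac1{2r}<\kappa\le\frac32,\\[2pt]
n^{-r/(2r+1)}, & \frac32<\kappa<\frac32+\frac1{2r},\\[2pt]
n^{-1/(2\kappa-1)}, & \kappa\ge\frac32+\frac1{2r}.
\end{cases}\tag{1.1}
$$

This is always faster than the first benchmark, and it is faster than the second whenever $\kappa>1$. In the third phase the rate does not depend on $\kappa$.

Our estimator is essentially the smallest fraction of the sample that must be cut off from below to make the covariate look irrelevant in the remainder. Minimizing a functional under goodness-of-fit constraints follows Donoho [5] and Davies and Kovac [4]. The analysis is related to the estimation of singularities of a density [10] and of boundaries in images [12]. The lower bound in the two middle phases uses moment matching, as in Lepski et al. [14] and Cai and Low [3]. We obtain the required priors from a doubling argument adapted from Beigel's lower bound for perceptrons [1].

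Section 2 defines the vanishing level and the basic estimator, and Section 3 completes its specification. Section 4 states the upper bound, the lower bound and the efficiency result. Examples are given in Section 5, and Section 6 concludes. The Appendix contains the proofs.

## 2 Methodology

### 2.1 Varying coefficient model with a vanishing level

We observe independent copies $(Y_i,\mathbf X_i,U_i)$, $i=1,\dots,n$, of $(Y,\mathbf X,U)$, where $U\in[0,1]$, $\mathbf X=(X^{(0)},\dots,X^{(p)})^\top$ and $X^{(0)}\equiv1$. The covariate of interest is $W=X^{(p)}$, and $\mathbf Z=(X^{(0)},\dots,X^{(p-1)})^\top$ collects the others. Fix known numbers $0<\tau_-<\theta_-<\theta_+<\tau_+<1$. For $\tau\in\mathcal T=[\tau_-,\tau_+]$, the conditional quantile of $Y$ is

$$
Q_\tau(\mathbf x,u)=\sum_{k=0}^p x^{(k)}\alpha_k(\tau,u).\tag{2.1}
$$

Unlike [16], we do not take the errors to be independent of the covariates, since the slopes would then be the same at every level.

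We suppose that there is a level $\theta\in[\theta_-,\theta_+]$ such that $\alpha_p(\tau,\cdot)$ is the zero function exactly when $\tau\ge\theta$. Effects confined to the upper tail are covered by changing the sign of $Y$. The quantile surface at the vanishing level,

$$
g(\mathbf z,u)=\sum_{k=0}^{p-1}z^{(k)}\alpha_k(\theta,u),
$$

does not involve $W$. An oracle who knew $g$ could estimate $\theta$ by the binomial proportion

$$
\theta_n^*=\frac1n\sum_{i=1}^n 1\{Y_i\le g(\mathbf Z_i,U_i)\}.\tag{2.2}
$$

### 2.2 Estimation using admissible surfaces

Let $\pi(\mathbf Z,U)=E(W\mid\mathbf Z,U)$, and let $\hat\pi_i$ estimate $\pi(\mathbf Z_i,U_i)$ with error at most $\varepsilon_n$. When $\pi$ is known, we set $\varepsilon_n=0$. The variable $W-\pi$ has mean zero on slabs above $g$, but not on thin slabs immediately below $g$. We use this to locate $g$.

Let $I\subset[0,1]$ be an interval. Let $\mathcal A$ be a family of functions $a(\mathbf z,u)$, $u\in I$, that is closed under adding constants. We call its members surfaces. One member $\bar a$, specified in Section 3, keeps the comparisons within the range of the model. For $a,a',a''\in\mathcal A$, define the slab

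$$
B=B(a,a',a'')=\{(y,\mathbf x,u):\ u\in I,\ \max(a,a')<y\le\min(a'',\bar a)\},
$$

where the surfaces are evaluated at $(\mathbf z,u)$. Let $N_B$ be the number of observations in $B$, and let $S_B$ be the sum of $W_i-\hat\pi_i$ over them. We call $a$ *admissible* if

$$
|S_B|\le N_B^{1/2}\log n+\log^2n+\varepsilon_nN_B\qquad\text{for all }a',a''\in\mathcal A.\tag{2.3}
$$

The surface $\bar a$ is always admissible. With $P_n$ denoting the empirical measure of the observations used, we put

$$
\hat\theta(I,\mathcal A)=\min_{a\text{ admissible}}P_n\{U\in I,\ Y\le a(\mathbf Z,U)\}.\tag{2.4}
$$

## 3 Implementation of the Proposed Estimator

### 3.1 Families of surfaces and computation

Let $d$ be the integer with $d<r\le d+1$. Let $\mathcal I_b$ be the partition of $[0,1]$ into $b$ equal intervals, and set $b_0=\lceil n^{1/(2r+1)}\rceil$.

From the first $\lfloor n/2\rfloor$ observations, we compute initial estimators $\tilde\alpha_k(\tau,\cdot)$, $0\le k\le p$. They minimize the unpenalized check loss over functions that are polynomials of degree at most $d$ on each interval of $\mathcal I_{b_0}$, with no continuity constraint at the knots. Put

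$$
a_\tau(\mathbf z,u)=\sum_{k=0}^{p-1}z^{(k)}\tilde\alpha_k(\tau,u),\qquad \bar\tau=\frac{\theta_++\tau_+}2,\qquad \bar a=a_{\bar\tau}.
$$

We use two families of surfaces. The family $\mathcal A_0$ consists of the surfaces $a_\tau+s$, where $s\in\mathbb R$ and $\tau$ runs over $n+1$ equally spaced levels from $\theta_-$ to $\bar\tau$. The family $\mathcal A_1$ consists of the surfaces $\sum_{k<p}z^{(k)}q_k(u)$, where the $q_k$ are polynomials of degree at most $d$. Define

$$
\hat\theta_0=\hat\theta([0,1],\mathcal A_0),\qquad \hat\theta_b=\sum_{I\in\mathcal I_b}\hat\theta(I,\mathcal A_1).
$$

Here $\hat\theta_0$ uses only the second half of the sample in (2.3) and (2.4), while $\hat\theta_b$ uses the whole sample. The number $b$ ranges over

$$
\mathcal N=\{2^jb_0:\ j\ge0,\ 2^jb_0\le2n^{1/(r+1)}\},
$$

so that $\bar a$ belongs to $\mathcal A_1$ on each $I\in\mathcal I_b$.

A surface enters (2.3) and (2.4) only through the set of observations below it. For $\mathcal A_1$, these sets correspond to faces of an arrangement of at most $n$ hyperplanes in the fixed dimension $p(d+1)$. For $\mathcal A_0$, they are found by sorting. Enumeration therefore computes the estimators in polynomial time, although the exponent is large.

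### 3.2 Selection of tuning parameters

Each of these estimators exceeds $\theta_n^*$ by at most its approximation error. We subtract a bound for that error and keep the largest value:

$$
\hat\theta=\max\Big\{\hat\theta_0-b_0^{-r}\log n,\ \max_{b\in\mathcal N}\big(\hat\theta_b-b^{-r}\log n\big)\Big\}.\tag{3.1}
$$

This rule uses neither $\kappa$ nor the constant $K$ introduced below.

## 4 Asymptotic Properties

Let $\mathcal H_r$ be the Hölder space of order $r$. Its norm is the largest supremum norm of the derivatives of orders $0,\dots,d$, plus the $(r-d)$-Hölder seminorm of the $d$th derivative. For fixed $p\ge1$, $r>1$, $\kappa\ge1$ and $K>1$, we assume the following.

**(A1)** Model (2.1) holds, and $\|\alpha_k(\tau,\cdot)\|_{\mathcal H_r}\le K$ for all $k$ and $\tau\in\mathcal T$.

**(A2)** The density of $U$ lies between $1/K$ and $K$. Almost surely, $\|\mathbf X\|_2\le K$, the eigenvalues of $E(\mathbf X\mathbf X^\top\mid U)$ are at least $1/K$, and $\mathrm{Var}(W\mid\mathbf Z,U)\ge1/K$.

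**(A3)** The conditional distribution function $F(\cdot\mid\mathbf x,u)$ of $Y$ is continuous. It has a density between $1/K$ and $K$ on $[Q_{\tau_-}(\mathbf x,u),Q_{\tau_+}(\mathbf x,u)]$.

**(A4)** There is $\theta\in[\theta_-,\theta_+]$ such that, for all $u$,
$$
\alpha_p(\tau,u)=0\quad(\theta\le\tau\le\tau_+),\qquad |\alpha_p(\tau,u)|\ge(\theta-\tau)^\kappa/K\quad(\tau_-\le\tau\le\theta).
$$

**(A5)** The known sequence $\varepsilon_n$ tends to zero, and $\max_i|\hat\pi_i-\pi(\mathbf Z_i,U_i)|\le\varepsilon_n$ with probability tending to one.

We require neither moments of $Y$ nor continuity of its density. Values $\kappa<1$ cannot occur, because (A2) and (A3) make the coefficients Lipschitz in $\tau$. The $\hat\pi_i$ may be computed from the same sample.

Let $\mathcal P$ be the class of laws satisfying (A1)–(A4), and put

$$
m=2\kappa-1,\qquad \beta_0=\frac1{\max\{m,\ \min(m,2)+1/r\}},\qquad\beta=\min(\beta_0,1/2).
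$$

This is the exponent $\beta$ in (1.1). When $\kappa=1$, we read $\varepsilon_n^{1/(\kappa-1)}$ as zero.

**Theorem 4.1** *Suppose that (A1)–(A5) hold.*

*(a) There is a constant $C$ such that, with probability tending to one,*
$$
0\le\theta_n^*-\hat\theta\le C\big\{n^{-\beta_0}\log^2n+\varepsilon_n^{1/(\kappa-1)}\big\}.
$$
*In particular, $\hat\theta-\theta=O_p(n^{-\beta}\log^2n)$ if $\varepsilon_n=O(n^{-\beta(\kappa-1)})$.*

*(b) If $\kappa<3/2-1/(2r)$ and $\varepsilon_n=o(n^{-(\kappa-1)/2})$, then*
$$
\sqrt n(\hat\theta-\theta)\ \xrightarrow{d}\ N\big(0,\theta(1-\theta)\big).
$$

*Both conclusions are uniform over any subclass of $\mathcal P$ on which (A5) is uniform.*

The conditions on $\varepsilon_n$ hold for every $\kappa$ if $\pi$ is known or can be estimated uniformly at the root-$n$ rate. For part (b), $\varepsilon_n=O(n^{-1/4})$ is enough. For $\kappa=1$, any sequence $\varepsilon_n\to0$ is allowed.

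The next theorem shows that the exponent cannot be improved, even when the covariate distribution is known. Let $\mathcal P_0\subset\mathcal P$ consist of the laws under which $U$ is uniform, $X^{(1)},\dots,X^{(p)}$ are Bernoulli$(1/2)$, and these variables are independent. On $\mathcal P_0$ we have $\pi\equiv1/2$.

**Theorem 4.2** *Let $K$ be sufficiently large. Put $\ell_n=(\log n)^{-8}$ if $|\kappa-3/2|<1/(2r)$, and $\ell_n=1$ otherwise. There is $c>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{P\in\mathcal P_0}P\big(|\check\theta-\theta|\ge c\,\ell_n n^{-\beta}\big)\ge\frac14,
$$
*where the infimum is over all estimators.*

The variance in Theorem 4.1(b) is also optimal. Call $P\in\mathcal P$ *interior* if $\theta_-<\theta<\theta_+$ and (A1)–(A4) hold with a constant smaller than $K$ on an interval containing $\mathcal T$ in its interior.

**Proposition 4.3** *Let $P$ be interior, and define*
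$$
\frac{dP_s}{dP}=\frac s\theta\,1\{Y\le g\}+\frac{1-s}{1-\theta}\,1\{Y>g\}.
$$
*For $s$ near $\theta$, the law $P_s$ belongs to $\mathcal P$, has the same covariate distribution as $P$, and has vanishing level $s$. The Fisher information of this submodel at $s=\theta$ is $1/\{\theta(1-\theta)\}$. Under the conditions of Theorem 4.1(b), $\hat\theta$ is regular in this submodel and attains its information bound.*

We briefly explain the four phases. A slab of thickness $h$ below $g$, over an interval of length $1/b$, contains about $nh/b$ observations. The mean of $S_B$ has size at least $nh^\kappa/b$. The slab is therefore detected once $h$ exceeds $(b/n)^{1/m}$. Balancing this with $b^{-r}$ gives the second rate in (1.1). When that rate is faster than $n^{-1/2}$, only the binomial error in (2.2) remains.

Alternatively, the initial quantile surfaces align the slabs over all $u$, with error $n^{-r/(2r+1)}$. The aligned slabs can then be pooled, and they are detected at thickness $n^{-1/m}$. The larger of these two errors gives the third and fourth rates.

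Theorem 4.1 also yields inference without density estimation. Under part (b), the interval $\hat\theta\pm z_{1-\alpha/2}\{\hat\theta(1-\hat\theta)/n\}^{1/2}$ has asymptotic coverage $1-\alpha$. By part (a), the lower confidence bound $\hat\theta-z_{1-\alpha}\{\hat\theta(1-\hat\theta)/n\}^{1/2}$ is asymptotically valid for every $\kappa$.

## 5 Examples

### 5.1 An exposure that affects only low responses

A simple model for the pattern reported in the FEV data is

$$
Y=\alpha_0(V,U)-\gamma(U)(\theta-V)_+^\kappa W.
$$

Here $W\in\{0,1\}$ is smoking status, $U$ is age, $\gamma\in\mathcal H_r$ is positive, and $\alpha_0$ is increasing in its first argument. The unobserved rank $V$ is uniform and independent of $(W,U)$. In this model, $\theta$ is the proportion of subjects who are susceptible to the exposure. For $r=2$, the rates compare as follows, with logarithms omitted.

| $\kappa$ | Thresholding at $n^{-2/5}$ | Thresholding at $n^{-1/2}$ | Minimax rate |
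|---|---|---|---|
| $1$ | $n^{-2/5}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $5/4$ | $n^{-8/25}$ | $n^{-2/5}$ | $n^{-1/2}$ |
| $3/2$ | $n^{-4/15}$ | $n^{-1/3}$ | $n^{-2/5}$ |
| $7/4$ | $n^{-8/35}$ | $n^{-2/7}$ | $n^{-2/5}$ |
| $2$ | $n^{-1/5}$ | $n^{-1/4}$ | $n^{-1/3}$ |

### 5.2 Constant coefficients

If the coefficients are known not to depend on $u$, we can take $b=b_0=1$, and there is no approximation error. Lemma A.4 with $\delta=0$ then gives the rate $\max(n^{-1/2},n^{-1/m})$ for $\hat\theta_1$, up to logarithms. The lower bounds for the two outer phases use laws that do not involve $u$, so this rate is optimal. The two middle phases in (1.1) are thus caused by the variation of the coefficients.

## 6 Conclusion and Future Work

We have found the minimax exponent for the level at which a covariate leaves a VC quantile regression model. When its effect leaves zero linearly, or nearly so, this level can be estimated as well as if we knew which observations lie in the affected range.

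A logarithmic gap between our bounds remains for $\kappa\ge3/2-1/(2r)$. We have also assumed that $r$ is known and that the vanishing level is the same for all values of the index variable. Removing these restrictions, and replacing the enumeration in Section 3 by an algorithm suitable for large data sets, are open problems.

## Appendix

Positive constants $c$ and $C$ may change from line to line. They depend only on $p,r,\kappa,K,\tau_\pm,\theta_\pm$, and $n$ is taken sufficiently large. By (A3),

$$
|\tau-\tau'|/K\le|Q_\tau-Q_{\tau'}|\le K|\tau-\tau'|,\qquad\tau,\tau'\in\mathcal T.\tag{A.1}
$$

Put $t_0=\min(\theta_--\tau_-,\ \tau_+-\theta_+)/(4K)$.

### A.1 The upper bound

**Lemma A.1** *Let $\xi$ be a bounded function, and let $\mathcal B$ be a class of sets that picks out at most $n^D$ subsets from any $2n$ points. With probability tending to one, all $B\in\mathcal B$ satisfy*
$$
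|(P_n-P)(\xi1_B)|\le C\Big\{\Big(\frac{P(B)\log n}n\Big)^{1/2}+\frac{\log n}n\Big\}.\tag{A.2}
$$
*The constant depends only on $D$ and $\sup|\xi|$, and the convergence is uniform in $P$.*

**Proof.** The Vapnik–Chervonenkis relative deviation inequalities [2, Theorem 5.1] imply that, with probability at least $1-2/n$,
$$
|P_n(B)-P(B)|\le2\big[\max\{P(B),P_n(B)\}\,(D\log n+\log4n)/n\big]^{1/2}
$$
for all $B\in\mathcal B$. This gives (A.2) for $\xi=1$. For general $\xi$, apply this case to the sets $B\cap\{\pm\xi>s\}$, $s\ge0$, which again pick out polynomially many subsets, and integrate over $s$. □

In particular, each of $P(B)$ and $P_n(B)$ is at most twice the other plus $C\log n/n$.

**Lemma A.2** *Let $\delta_n=b_0^{-r}(\log n)^{1/2}$. With probability tending to one, $|\tilde\alpha_k(\tau,u)-\alpha_k(\tau,u)|\le C\delta_n$ for all $k$, $u$ and $\tau\in[\theta_-,\bar\tau]$.*

**Proof.** The minimization separates over $I\in\mathcal I_{b_0}$. Let $\tilde U\in[0,1]$ be the relative position of $U$ in its interval, and let $\boldsymbol\Pi$ have entries $X^{(k)}\tilde U^l$, $0\le k\le p$, $0\le l\le d$. By (A2), $\boldsymbol\Pi$ is bounded and the eigenvalues of $E(\boldsymbol\Pi\boldsymbol\Pi^\top\mid U\in I)$ are at least $c$. The coefficient vector $\boldsymbol\gamma_\tau$ of the Taylor polynomials of the $\alpha_k(\tau,\cdot)$ satisfies $|\boldsymbol\Pi^\top\boldsymbol\gamma_\tau-Q_\tau|\le Cb_0^{-r}$ on $I$.

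For a unit vector $\mathbf v$ and $s=C_1\delta_n$, put
$$
\xi=1\{U\in I\}\,\boldsymbol\Pi^\top\mathbf v\,\big[1\{Y\le\boldsymbol\Pi^\top(\boldsymbol\gamma_\tau+s\mathbf v)\}-\tau\big].
$$
By (A3), $P\xi\ge(cs-Cb_0^{-r})/b_0$. Apply Lemma A.1 on the first half of the sample to the entries of $\boldsymbol\Pi$. It gives
$$
|(P_n-P)\xi|\le C\{\log n/(nb_0)\}^{1/2}\le C\delta_n/b_0,
$$
uniformly in $I,\tau,\mathbf v$, with $C$ independent of $C_1$. Thus $P_n\xi>0$ if $C_1$ is large.

Now $P_n\xi$ is the inner product of $\mathbf v$ with a subgradient of the empirical check loss at $\boldsymbol\gamma_\tau+s\mathbf v$. By convexity, every minimizer lies within distance $s$ of $\boldsymbol\gamma_\tau$. □

**Lemma A.3** *Let $\Gamma(y)=E\{(W-\pi)F(y\mid\mathbf X,U)\mid\mathbf Z,U\}$. Almost surely, $\Gamma(y)=0$ for $g\le y\le Q_{\tau_+}$. Moreover, there is a nonrandom sign $\varsigma$ such that $\varsigma\,\Gamma(g-t)\ge ct^\kappa$ for $0\le t\le t_0$.*

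**Proof.** For $\tau\in[\theta,\tau_+]$, the quantile $Q_\tau$ does not depend on $W$. Hence neither does $F(y\mid\mathbf X,U)$ for $g\le y\le Q_{\tau_+}$. This proves the first claim.

By (A2) and (A.1), the coefficients are Lipschitz in $\tau$, uniformly in $u$. With (A1), they are jointly continuous. By (A4), $\alpha_p$ therefore has one sign on $[\tau_-,\theta)\times[0,1]$. Suppose that it is positive; the other case is symmetric.

Fix $(\mathbf z,u)$ and $y=g-t$ with $0<t\le t_0$, and write $v(w)=F(y\mid\mathbf z,w,u)$. By (A.1), $\tau_-\le v(w)\le\theta-t/K$. For $w<w'$,
$$
Q_{v(w)}(\mathbf z,w',u)-Q_{v(w')}(\mathbf z,w',u)=Q_{v(w)}(\mathbf z,w',u)-y=(w'-w)\,\alpha_p(v(w),u).
$$
Hence $v(w)-v(w')\ge c(w'-w)t^\kappa$. If $W'$ is a conditionally independent copy of $W$, then
$$
\Gamma(y)=\tfrac12E\big[(W-W')\{v(W)-v(W')\}\mid\mathbf Z,U\big]\le-ct^\kappa\,\mathrm{Var}(W\mid\mathbf Z,U).
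$$
Assumption (A2) completes the proof. □

Let $\mathcal E_n$ be the event on which the bounds in (A5) and Lemma A.2 hold, together with (A.2) for $\xi\in\{1,W-\pi\}$ and the following sets. They are the intersections of $\{u\in I\}$, for an interval $I$, with at most four sets of the form $\{y\le a\}$ or $\{y>a\}$. Each $a$ is a vertical shift of $g$ or a member of $\mathcal A$. We take $\mathcal A=\mathcal A_1$ for the whole sample and $\mathcal A=\mathcal A_0$ for its second half.

Both classes pick out polynomially many subsets. Indeed, $\mathcal A_1$ is a vector space of fixed dimension. Conditionally on the first half of the sample, $\mathcal A_0$ consists of the shifts of $n+1$ fixed surfaces. Thus $P(\mathcal E_n)\to1$. On $\mathcal E_n$, Lemma A.2 and (A.1) give
$$
g+t_0\le\bar a\le Q_{\tau_+}.
$$

**Lemma A.4** *Let $(I,\mathcal A)$ be a pair used in Section 3, and put $q=P(U\in I)$ and $\lambda=\log^2n/(nq)$. Suppose that some $g^+\in\mathcal A$ satisfies $g\le g^+\le g+\delta$ on $I$, where $\delta\le t_0/2$. Then, on $\mathcal E_n$,*
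$$
\hat\theta(I,\mathcal A)\le P_n\{U\in I,\ Y\le g+\delta\}
$$
*and*
$$
\hat\theta(I,\mathcal A)\ge P_n\{U\in I,\ Y\le g\}-Cq\big(\delta+\lambda^{1/m}+\varepsilon_n^{1/(\kappa-1)}\big).
$$

**Proof.** Every slab $B=B(g^+,a',a'')$ lies between $g$ and $Q_{\tau_+}$. Lemma A.3 gives $P\{(W-\pi)1_B\}=0$. By (A.2) and (A5),
$$
|S_B|\le C\{(N_B\log n)^{1/2}+\log n\}+\varepsilon_nN_B.
$$
Hence $g^+$ is admissible, which proves the first inequality.

Now let $a$ be any admissible surface. Take $B=B(a,\ g^+-t_0,\ g^+)$ and define
$$
t(\mathbf z,u)=\{g-\max(a,g^+-t_0)\}_+\in[0,t_0],\qquad v=q^{-1}P(t\,1\{U\in I\}).
$$
The surfaces are held fixed in these integrals. Where $t>0$, the vertical section of $B$ is $(g-t,g^+]$. Where $t=0$, it is a possibly empty subinterval of $(g,g^+]$. Lemma A.3, Jensen's inequality and (A3) give
$$
|P\{(W-\pi)1_B\}|\ge cqv^\kappa,\qquad P(B)\le Kq(v+\delta).
$$
Combining these bounds with (2.3), (A.2) and (A5), and dividing by $q$, we obtain
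$$
v^\kappa\le C\big[\{(v+\delta)\lambda\}^{1/2}+\lambda+\varepsilon_n(v+\delta)\big].
$$

If $v>\delta+\lambda$, this implies $v^\kappa\le C\{(v\lambda)^{1/2}+\varepsilon_nv\}$. Then either $v^m\le C\lambda$ or $v^{\kappa-1}\le C\varepsilon_n$, and the latter is impossible when $\kappa=1$. Since $\lambda\le1$, in every case
$$
v\le C\big(\delta+\lambda^{1/m}+\varepsilon_n^{1/(\kappa-1)}\big).
$$

Finally, $P(a<Y\le g\mid\mathbf Z,U)\le Ct$. This follows from (A3) where $a\ge g^+-t_0$, and from $t\ge t_0/2$ elsewhere. By (A.2),
$$
P_n\{U\in I,\ a<Y\le g\}\le Cq(v+\lambda).
$$
The second inequality follows. □

**Proof of Theorem 4.1.** We work on $\mathcal E_n$. For $b\in\mathcal N$ and $I\in\mathcal I_b$, a Taylor polynomial of $g$, shifted upwards, provides $g^+\in\mathcal A_1$ with $\delta=Cb^{-r}$. Also,
$$
P_n\{g<Y\le g+\delta\}\le C(\delta+\log n/n)\le Cb^{-r}.
$$
Summing Lemma A.4 over $I$ gives, simultaneously for $b\in\mathcal N$,
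$$
0\le\theta_n^*-(\hat\theta_b-b^{-r}\log n)\le C\Big\{b^{-r}\log n+\Big(\frac{b\log^2n}n\Big)^{1/m}+\varepsilon_n^{1/(\kappa-1)}\Big\}.\tag{A.3}
$$

The grid defining $\mathcal A_0$ contains a level in $[\theta,\theta+1/n]$. By Lemma A.2 and (A.1), a shift of the corresponding surface provides $g^+\in\mathcal A_0$ with $\delta=C\delta_n$. The proportion (2.2) computed on the second half of the sample differs from $\theta_n^*$ by at most $(\log n/n)^{1/2}$, with probability tending to one. Lemma A.4 then gives
$$
0\le\theta_n^*-(\hat\theta_0-b_0^{-r}\log n)\le C\Big\{b_0^{-r}\log n+\Big(\frac{\log^2n}n\Big)^{1/m}+\varepsilon_n^{1/(\kappa-1)}\Big\}.\tag{A.4}
$$

The left inequalities show that $\hat\theta\le\theta_n^*$. If $m\le2$, then $\beta_0=r/(rm+1)$, and we use (A.3) with $b\in\mathcal N$ of order $n^{1/(rm+1)}$. If $m>2$, then $\beta_0=\min\{r/(2r+1),1/m\}$, and we use (A.4). Since $n\theta_n^*$ is Binomial$(n,\theta)$, part (a) follows.

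In part (b), $\beta_0>1/2$, so $\hat\theta-\theta_n^*=o_p(n^{-1/2})$. The binomial central limit theorem completes the proof. □

**Proof of Proposition 4.3.** The likelihood ratio has conditional mean one given $(\mathbf X,U)$, so the covariate distribution is unchanged. Let $\lambda_s$ be the piecewise linear function through $(0,0)$, $(s,\theta)$ and $(1,1)$. The conditional $\tau$-quantile under $P_s$ is $Q_{\lambda_s(\tau)}$. Both slopes of $\lambda_s$ tend to one as $s\to\theta$. Since $P$ is interior, (A1)–(A4) hold with vanishing level $s$ for $s$ near $\theta$.

The submodel has the likelihood of $n$ Bernoulli$(s)$ trials with sample mean $\theta_n^*$. This gives the Fisher information, and contiguity when $s-\theta=O(n^{-1/2})$. Under these alternatives we still have $\sqrt n(\hat\theta-\theta_n^*)=o_p(1)$. Hence $\sqrt n(\hat\theta-s)\to N(0,\theta(1-\theta))$, which is efficiency in the sense of the convolution theorem [13]. □

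### A.2 The lower bound

The main step is the construction of two priors with almost the same low-order moments. Under the first, an integer $l$ equals the largest support point of a probability vector $\mu$. Under the second, it is one less.

For an integer $M\ge1$, put $L=4M^3$. Let $\Omega\subset\mathbb R^{L+2}$ be the set of pairs $\omega=(l,\mu)$, where $l\in\{0,\dots,L\}$ and $\mu$ is a probability vector on $\{0,\dots,L\}$. For $i=0,1$, let
$$
\Omega_i=\{(l,\mu)\in\Omega:\ \max\operatorname{supp}\mu=l+i,\ \ \mu(l+i)\ge1/(8M^2)\}.
$$

**Lemma A.5** *There are probability measures $\Lambda_i$ on $\Omega_i$, $i=0,1$, such that every polynomial $R$ on $\mathbb R^{L+2}$ of degree at most $M$ satisfies*
$$
\Big|\int R\,d\Lambda_0-\int R\,d\Lambda_1\Big|\le2^{2-M}\sup_\Omega|R|.
$$

**Proof.** The sets $\Omega_i$ are compact, and the polynomials form a finite-dimensional space. By the minimax theorem, it suffices to show that
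$$
D:=\min_{\Omega_0}R-\max_{\Omega_1}R\le2^{2-M}\quad\text{whenever }\sup_\Omega|R|\le1.
$$
Assume $D>0$. After subtracting a constant, we have $R\ge D/2$ on $\Omega_0$, $R\le-D/2$ on $\Omega_1$, and $|R|\le2$ on $\Omega$.

We use Markov's inequality [6, Chapter 4]: a polynomial $f$ of degree at most $M$ satisfies $\max|f'|\le(2M^2/\ell)\max|f|$ on an interval of length $\ell$. Put $N=4M^2$ and
$$
E_j=\{(l,\mu)\in\Omega:\ \max\operatorname{supp}\mu\le l\le jN\},\qquad R_j=\max_{E_j}|R|,\qquad0\le j\le M.
$$
Fix $j<M$, $(l,\mu)\in E_j$ and $i\in\{0,1\}$. For $t\in[0,1]$, let $\mu^t$ be the mixture of $\mu$ and the point mass at $l+i$, with weights $1-t$ and $t$.

The points $(x,\mu^t)$, $x=l+1,\dots,l+N$, belong to $E_{j+1}$. Every real $x\in[l,l+N]$ is within distance one of these integers. By Markov's inequality, $H=\max_{x\in[l,l+N]}|R(x,\mu^t)|$ satisfies $H\le R_{j+1}+H/2$. Hence $|R(l,\mu^t)|\le2R_{j+1}$ for all $t\in[0,1]$.

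Markov's inequality in the variable $t$ now gives
$$
|R(l,\mu^t)-R(l,\mu)|\le R_{j+1}/2\qquad\text{at }t=1/(8M^2).
$$
At this value of $t$, the point $(l,\mu^t)$ belongs to $\Omega_i$. The choices $i=0$ and $i=1$ give, respectively,
$$
R(l,\mu)\ge(D-R_{j+1})/2,\qquad R(l,\mu)\le(R_{j+1}-D)/2.
$$
Thus $R_{j+1}\ge2R_j+D$. It follows that $2\ge R_M\ge(2^M-1)D$, which proves the claim. □

**Proof of Theorem 4.2.** We use the testing reduction [18, Chapter 2]. Suppose that two mixtures of $n$-fold product laws are at total variation distance at most $1/2$, and that their components have vanishing levels $y_0$ and $y_0+h$, respectively. Then every estimator errs by at least $h/2$ with probability at least $1/4$ under some component.

Take $y_0=(\theta_-+\theta_+)/2$. In all constructions, the covariates are as in $\mathcal P_0$ and $\alpha_1=\dots=\alpha_{p-1}=0$. The constants below do not depend on $K$, which is chosen last.

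Let $c_0>0$ be small. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$, and put
$$
\psi_s(t)=t_+^\kappa\,\chi(t/s),\qquad\bar\psi_s(t)=t_+^\kappa\{1-\chi(t/(4s))\}.
$$
For $t>0$, both functions have derivatives bounded by $Ct^{\kappa-1}$.

We shall use the following observation. Suppose that two continuous quantile functions agree outside an interval of length $\ell$ and have derivatives $1+O(a)$ on it, where $a\to0$. The corresponding densities agree outside an interval of length $O(\ell)$ and are $1+O(a)$ on it. Their squared Hellinger distance is therefore
$$
O(\ell a^2).\tag{A.5}
$$

*Step 1: The outer phases.* The law with $Q_\tau=\tau-c_0w(y_0-\tau)_+^\kappa$ is interior when $K$ is large. The submodel of Proposition 4.3, with $s=y_0+cn^{-1/2}$, gives the lower bound $cn^{-1/2}$.

For $\kappa>1$, compare this law with the one having quantiles
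$$
\tau-c_0w\{(y_0-\tau)_+^\kappa+\bar\psi_h(y_0+h-\tau)\}.
$$
The latter satisfies (A4) at the level $y_0+h$. Indeed, with $t=y_0+h-\tau$, the second term in braces equals $t^\kappa$ for $0\le t\le2h$, and the first is at least $(t/2)^\kappa$ for $t\ge2h$. By (A.5), the squared Hellinger distance between the two laws is $O(h^m)$. Taking $h=cn^{-1/m}$ gives the lower bound in the fourth phase.

*Step 2: Construction for the middle phases.* From now on, $2-1/r<m<2+1/r$. Then $\kappa>1$ and $1/\beta=\min(m,2)+1/r$. Take $M=\lceil2\log n\rceil$ in Lemma A.5, and set
$$
A=(8M^2)^2,\quad\sigma=(nA^2\log n)^{-\beta},\quad\nu=(nA^2\log n)^{-1/m},\quad b=\lfloor\sigma^{-1/r}\rfloor,\quad h=\sigma/L.
$$
Since $0<1/\beta-m\le1/r$ and $\beta<1/2$,
$$
\sigma^{1/(rm)}\le\nu/\sigma\le1,\qquad h\ge n^{-\beta}(\log n)^{-8}.\tag{A.6}
$$

Let $\phi_j(u)=\phi(bu-j)$, $0\le j\le b$, be a partition of unity on $[0,1]$, where $\phi\ge0$ is a fixed smooth function supported in $[-1,1]$. At most two $\phi_j$ are nonzero at any point. Given $\boldsymbol\omega=((l_j,\mu_j))_{j=0}^b\in\Omega^{b+1}$, let $T_j\sim\mu_j$ be independent auxiliary variables, and put
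$$
\eta(u)=h\sum_jl_j\phi_j(u),\qquad\zeta(u)=h\sum_jT_j\phi_j(u).
$$
Both take values in $[0,\sigma]$. With $E_T$ denoting expectation over the $T_j$, define
$$
\Delta(y,u)=c_0\psi_\sigma(y_0-y)+A\,\chi\Big(2+\frac{y-y_0}\sigma\Big)E_T\,\psi_\nu\big(y_0+\zeta(u)-y\big).\tag{A.7}
$$

Let $G$ be a fixed smooth function with compact support in $(0,1)$ that equals one on a neighbourhood of $\mathcal T$. Define $P_{\boldsymbol\omega}$ by
$$
F(y\mid w,u)=y+G(y)\{w\Delta(y,u)-\eta(u)\},\qquad0\le y\le1.\tag{A.8}
$$
The second term of (A.7) is supported in $|y-y_0|\le2\sigma$, and its $y$-derivative is $O(A\sigma^{\kappa-1})=o(1)$. For small $c_0$, the density in (A.8) therefore lies in $[1/2,3/2]$, and $G=1$ near every quantile with level in $\mathcal T$. The density is affine in each $\omega_j=(l_j,\mu_j)$ when the other coordinates are fixed.

*Step 3: The two mixtures are close.* Fix $j$ and all coordinates other than $\omega_j$. Let $\bar P$ be the law at a reference value of $\omega_j$, and put $\xi=dP_{\boldsymbol\omega}/d\bar P-1$. This function is affine in $\omega_j$, has $\bar P$-mean zero, and vanishes where $\phi_j(u)=0$. By Step 2,
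$$
n\bar P\xi^2\le\frac{Cn}b\big(\sigma^2+A^2\sigma^m\big)\le CnA^2\sigma^{1/\beta}=\frac C{\log n}\le\frac14.
$$

Write the likelihood ratio of the sample as $\prod_{i=1}^n(1+\xi_i)=\sum_{k=0}^ne_k$, where $e_k$ is the $k$th elementary symmetric polynomial in $\xi_1,\dots,\xi_n$. Under $\bar P^n$ the $e_k$ are orthogonal, with second moments $\binom nk(\bar P\xi^2)^k\le4^{-k}$. Truncating at $k=M$ shows that, for any event $E$,
$$
|P_{\boldsymbol\omega}^n(E)-R(\omega_j)|\le2^{-M}\qquad(\omega_j\in\Omega),
$$
where $R$ is a polynomial of degree at most $M$. In particular, $\sup_\Omega|R|\le2$.

By Lemma A.5, changing the prior of $\omega_j$ from $\Lambda_0$ to $\Lambda_1$ changes the mixture probability of $E$ by at most $10\cdot2^{-M}$. Changing one coordinate at a time, we conclude that
$$
\Big\|\int P_{\boldsymbol\omega}^n\,d\Lambda_0^{\otimes(b+1)}-\int P_{\boldsymbol\omega}^n\,d\Lambda_1^{\otimes(b+1)}\Big\|_{TV}\le10(b+1)2^{-M}\to0.\tag{A.9}
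$$

*Step 4: Smoothness of the coefficients.* For $\tau\in\mathcal T$, the quantile at $w=0$ is $\tau+\eta(u)$. It is bounded in $\mathcal H_r$ because $\sigma b^r\le1$. The quantile at $w=1$ is the solution $y(u)$ of
$$
y+\Delta(y,u)-\eta(u)=\tau.\tag{A.10}
$$

We first bound $\Psi=A\sigma^{\kappa-1}\psi_{\nu/\sigma}$ on $(-\infty,3]$. The function $\psi^\circ(t)=t_+^\kappa\{\chi(t)-\chi(t/2)\}$ is smooth and supported in $[1/2,2]$, and
$$
\psi_s(t)=\sum_{k\ge0}(2^ks)^\kappa\,\psi^\circ\big(t/(2^ks)\big).
$$
For $s=\nu/\sigma$, only $O(\log n)$ terms are nonzero on $(-\infty,3]$. Each has $\mathcal H_r$-norm at most $C(1+s^{\kappa-r})$. By (A.6),
$$
\|\Psi\|_{\mathcal H_r}\le CA\log n\,\big\{\sigma^{\kappa-1}+\sigma^{\kappa-1-(r-\kappa)/(rm)}\big\}\to0,
$$
because
$$
\kappa-1-\frac{r-\kappa}{rm}=\frac\kappa m\Big(m-2+\frac1r\Big)>0.
$$

Now substitute $y=y_0+\sigma s$ and $u=v/b$. The functions $\tilde\eta(v)=\eta(v/b)/\sigma$ and $\tilde\zeta(v)=\zeta(v/b)/\sigma$ take values in $[0,1]$, and their derivatives of each order are uniformly bounded. Equation (A.10) becomes $\Phi(s,v)=(\tau-y_0)/\sigma$, where
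$$
\Phi(s,v)=s-\tilde\eta(v)+c_0\sigma^{\kappa-1}\psi_1(-s)+\chi(2+s)\,E_T\Psi\big(\tilde\zeta(v)-s\big).
$$
On $|s|\le1/\sigma$, every derivative of positive order of the third term is uniformly bounded. The last term tends to zero in $\mathcal H_r$. Hence $\nabla\Phi$ is bounded in $\mathcal H_{r-1}$, and $\partial_s\Phi\ge1/2$ for small $c_0$.

The solution satisfies $s'(v)=-(\partial_v\Phi/\partial_s\Phi)(s(v),v)$, so it is uniformly Lipschitz. Differentiating this identity $d-1$ times shows that $s'$ is bounded in $\mathcal H_{r-1}$. Returning to the original variables gives
$$
\|y(\cdot)\|_{\mathcal H_r}\le C(1+\sigma b^r)\le C.
$$
Thus (A1) holds.

*Step 5: The vanishing levels.* Let $\boldsymbol\omega\in\Omega_i^{b+1}$, and put $\theta_i=y_0+ih$ and $g(u)=\theta_i+\eta(u)$. By the definition of $\Omega_i$, we have $y_0+\zeta(u)\le g(u)$. Equality holds with probability at least $(8M^2)^{-2}=1/A$. Hence $\Delta(y,u)=0$ for $y\ge g(u)$.

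Next, $\Delta(y,u)\ge ct^\kappa$ whenever $t=g(u)-y\ge\nu$. If $y\ge y_0-\sigma$, the second term of (A.7) is at least $t^\kappa$. Otherwise $t\le2(y_0-y)$, and the first term is at least $c_0(t/2)^\kappa$.

By (A.10), $\alpha_p(\tau,u)=-\Delta(y(u),u)\le0$ and $g(u)-y(u)\ge\theta_i-\tau$. It follows that
$$
\alpha_p(\tau,u)=0\quad(\tau\ge\theta_i),\qquad\alpha_p(\tau,u)\le-c(\theta_i-\tau)^\kappa\quad(\tau\le\theta_i-\nu).
$$

To obtain (A4) on the remaining levels, subtract $c_0\bar\psi_\nu(\theta_i-\tau)$ from the quantile function at $w=1$. Call the resulting law $P'_{\boldsymbol\omega}$. The correction does not depend on $u$, and its derivative in $\tau$ is $o(1)$. For large $K$, the law $P'_{\boldsymbol\omega}$ therefore belongs to $\mathcal P_0$ and has vanishing level $\theta_i$.

The correction affects only the levels in $[\theta_i-4\nu,\theta_i]$. Their original quantiles lie within $8\nu$ of $g(u)$, where $|\partial_y\Delta|\le CA\nu^{\kappa-1}$. By (A.5), the squared Hellinger distance between $P'_{\boldsymbol\omega}$ and $P_{\boldsymbol\omega}$ is
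$$
O(A^2\nu^m)=O\{1/(n\log n)\},
$$
uniformly in $\boldsymbol\omega$. Hence the total variation distance in (A.9) still tends to zero when $P_{\boldsymbol\omega}$ is replaced by $P'_{\boldsymbol\omega}$.

The two resulting mixtures have vanishing levels $y_0$ and $y_0+h$. The testing reduction and (A.6) complete the proof. □
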